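# Beyond Landmarks: Optimal Distance-Preserving Embeddings of Inhomogeneous Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

How many coordinates per node are needed for a norm to reproduce the shortest-path distances of a typical sparse network? For supercritical inhomogeneous random graphs (IHGs) on $n$ nodes, Le, Ruiz, and Dhara showed that about $n^{1-\varepsilon}$ landmark coordinates recover a $(1-\varepsilon)$ fraction of the distance between two random nodes. We determine the optimal dimension over all embeddings and all norms: it is $n^{(1-\varepsilon)/2+o(1)}$.

For finitely many types, our upper bound holds for all pairs in the giant component and includes $\varepsilon=0$. It is attained by a norm and a local encoding rule that do not depend on the graph. In particular, one normed space of dimension $\sqrt n\,(\log n)^{O(1)}$ contains, with high probability, an exact isometric copy of the giant component. The same space contains almost every cubic graph on $n$ nodes. The matching lower bound holds even if the norm is chosen after seeing the graph and only a constant fraction of the distances must be preserved. The same exponent governs typical pairs in square-integrable kernel models.

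## 1. Introduction

A node embedding replaces each node of a network by a vector, so that questions about the network become questions about geometry. Shortest-path distances are hard to retain in this way, because they depend on parts of the graph far from either endpoint. For worst-case graphs, small distortion forces a dimension linear in the number of nodes (Matoušek, 1996).

Le, Ruiz, and Dhara (2025, 2026) asked what happens for typical graphs. They studied landmark embeddings, whose coordinates are distances to random sets of nodes and are compared in the $\ell_\infty$ norm. On supercritical IHGs, they proved that dimension $n^{1-\varepsilon+\varsigma}$, for any $\varsigma>0$, recovers a $(1-\varepsilon)$ fraction of the distance between two random nodes with high probability (w.h.p.). This bounds the cost of one construction, and the saving over the trivial dimension $n$ disappears as $\varepsilon\to0$. It leaves open how many dimensions the graph itself requires.

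We answer this question. The optimal exponent is half of theirs, and a polynomial saving remains even when no distortion is allowed.

**Theoretical Contributions.**

- **One space for almost all sparse graphs (Theorem 4.1).** We construct a normed space of dimension $n^{(1-\varepsilon)/2}(\log n)^{O(1)}$ that depends only on $n$ and $\varepsilon$. For every supercritical finite-type IHG, it w.h.p. preserves all distances in the giant component within a factor $1-\varepsilon$. At $\varepsilon=0$ the embedding is an isometry.

- **Optimality over all norms (Theorems 4.2 and 4.5).** No smaller exponent is possible, even for a norm tailored to the graph. In dimension $n^\beta$ with $0<\beta\le1/2$, the best average fraction of the distance that can be retained converges to $2\beta$.

- **Kernel models and regular graphs (Theorems 5.1 and 5.2).** The exponent is the same for typical pairs under $L^2$ kernels, including finite-variance power laws. The full result also holds for random regular graphs.

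**Methodological Contributions.** Our embedding uses no landmarks. Each node encodes its neighborhoods of radius $1,2,\dots$ with an error-correcting code, adds the codewords, and applies a fixed linear compression. The same rule is used for every graph on $[n]$, and it never overestimates a distance on any of them.

### 1.1 Related Work

Following Bourgain (1985), Johnson, Lindenstrauss, and Schechtman (1987) embedded every $n$-point metric with distortion $\alpha$ into some normed space of dimension $n^{O(1/\alpha)}(\log n)^{O(1)}$. Matoušek (1996) showed that this form is necessary in the worst case. Linial, London, and Rabinovich (1995) studied the least dimension of a normed space containing a given graph.

The closest lower bound is due to Naor (2017): bounded-degree expanders need dimension $n^{c/\alpha}$, where $c$ depends on the degree and the spectral gap. Altschuler and Tikhomirov (2025) found the optimal dimension for random regular graphs when $\alpha=\Omega(\log n)$. To our knowledge, the exponent was not known for any constant $\alpha$. We show that it is $1/(2\alpha)$.

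Square roots are familiar from distance labeling, where the decoder may be arbitrary (Gavoille et al., 2004). In a random graph, the folklore method stores balls of about $\sqrt n$ nodes and intersects them. That decoder is not a norm, and it gives no geometric embedding.

Several of our tools are borrowed. Lemma 2.1 is the dual-certificate principle of compressed sensing (Candès and Tao, 2005; Kashin and Temlyakov, 2007), derived from the theorem of Garnaev and Gluskin (1984). Features of nested neighborhoods are used in Weisfeiler–Lehman kernels (Shervashidze et al., 2011). Transferring a spectral bound to a general norm by John's theorem is standard (see Naor, 2018). Lemma 4.7 adapts the self-avoiding path expansion of Massoulié (2014) to unequal expected degrees.

## 2. Distance-Preserving Embeddings into Normed Spaces

Graphs are simple, undirected, and unweighted, with node set $[n]$. We write $d(u,v)$ for the shortest-path distance, $N_r(u)$ for the ball of radius $r$ about $u$, and $\partial N_r(u)$ for the corresponding sphere. The largest component is $\mathcal C_{(1)}$.

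### 2.1 Nonexpansive Embeddings

An embedding $u\mapsto x_u$ into a normed space is *nonexpansive* if $\|x_u-x_v\|\le1$ for every edge $uv$. Landmark embeddings into $\ell_\infty$ have this property. We seek nonexpansive embeddings with

$$
(1-\varepsilon)\,d(u,v)\le\|x_u-x_v\|\le d(u,v).\tag{1}
$$

If (1) holds for all pairs, the embedding has distortion at most $\alpha=1/(1-\varepsilon)$.

We build norms as follows. Given a finite symmetric set $\mathcal E\subset\mathbb R^k$, give its linear span the norm whose unit ball is the convex hull of $\mathcal E$. Extend this norm to $\mathbb R^k$ in any way, and call the result the norm *generated* by $\mathcal E$. For $z$ in the span of $\mathcal E$ and $\phi\in\mathbb R^k$,

$$
\max_{y\in\mathcal E}|\langle\phi,y\rangle|\le1\quad\Longrightarrow\quad\|z\|\ge\langle\phi,z\rangle.\tag{2}
$$

The functionals $\phi$ will come from the following lemma.

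**Lemma 2.1 (Sparse Interpolation).** *Let $N,S\ge1$ and $0<\eta\le1$. There is a $k\times N$ matrix $M$, with $k=O(S\eta^{-2}\log(eN))$, that has the following property. For every $B\subset[N]$ with $|B|\le S$ and every $\Psi\in[-1,1]^N$ supported in $B$, some $\phi\in\mathbb R^k$ satisfies*

$$
M^\top\phi=\Psi\ \text{ on }B,\qquad\|M^\top\phi-\Psi\|_\infty\le\eta.
$$

*Proof.* See Section 6.1.

### 2.2 View-Based Embeddings

The *view* $\nu_r^G(w)$ is the set of edges of $G$ that lie on walks of length at most $r$ from $w$. Nodes keep their names in a view, and $\nu_0^G(w)=\emptyset$.

Fix integers $2\le H\le n$ and $1\le J,K\le n$, and put

$$
\eta=\frac1{4H^2},\qquad Q=\lceil 2e/\eta\rceil,\qquad m=\lceil2\eta^{-1}\log_2n\rceil .
$$

For each $0\le i\le\lceil\log_2K\rceil$, assign a word $C_i(\nu)\in[Q]^{2^im}$ to every set $\nu$ of at most $2^i$ pairs of nodes. We require that words of distinct sets agree in at most an $\eta$ fraction of positions. The Gilbert–Varshamov greedy choice achieves this. Indeed, there are at most $n^{2^{i+1}}$ sets, and each chosen word excludes a fraction at most $(e/(\eta Q))^{\eta2^im}\le n^{-2^{i+1}}$ of all words.

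Let $\Omega$ be the set of tuples $(w,r,i,j,\sigma)$ with $w\in[n]$, $r\in[H]$, $i$ as above, $j\in[2^im]$, and $\sigma\in[Q]$. Call $w$ the *root* of the tuple. Each node is the root of at most $4HKmQ$ tuples.

If $1\le|\nu|\le K$, let $i$ be least with $|\nu|\le2^i$. Define $\mathbf e(w,r,\nu)\in\mathbb R^\Omega$ to be the uniform probability vector on

$$
\{(w,r,i,j,C_i(\nu)_j):j\in[2^im]\}.
$$

For all other $\nu$, put $\mathbf e(w,r,\nu)=0$. Finally, take $M$ from Lemma 2.1 with this $\eta$, with $N=|\Omega|$, and with $S=4JHKmQ+4Km$.

**Local Step.** In a graph $G$, node $w$ receives the vector

$$
x_w^G=M\sum_{r=1}^H\mathbf e\big(w,r,\nu_r^G(w)\big).
$$

This vector is determined by a breadth-first search from $w$, stopped at depth $H$ or after $K+1$ edges.

**Global Step.** Distances are estimated by $\|x_u^G-x_v^G\|$, in the norm generated by

$$
\{x_w^{G'}-x_{w'}^{G'}:\ G'\text{ is any graph on }[n],\ ww'\in E(G')\}.
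$$

The resulting space $X(n,H,J,K)$ does not depend on $G$. Every $x^G$ is nonexpansive by construction.

### 2.3 Distortion on Arbitrary Graphs

Let $I(u,v)$ be the set of nodes on shortest paths from $u$ to $v$. Define the *load*

$$
\Lambda(u,a)=\sum_{r=1}^{a}\ \sum_{w\in N_{a-r}(u)}|\nu_r^G(w)| .
$$

**Theorem 2.2 (Deterministic Guarantee).** *The space $X(n,H,J,K)$ has dimension $O(JKH^9\log^2n)$. Let $G$ be any graph on $[n]$. Suppose that nodes $u,v$ and integers $a,b\ge0$ satisfy*

$$
d(u,v)<H,\qquad|I(u,v)|\le J,\qquad\Lambda(u,a+1)\le K,\qquad\Lambda(v,b+1)\le K.
$$

*Then $\|x_u^G-x_v^G\|\ge\min\{d(u,v),\,a+b\}$.*

*Proof.* See Section 6.2.

## 3. Inhomogeneous Random Graphs (IHGs)

### 3.1 Graph Model

The nodes are divided into types $V_1,\dots,V_T$ of sizes $\vec n=(n_1,\dots,n_T)$. Let $\kappa$ be a fixed symmetric nonnegative $T\times T$ matrix. Distinct nodes $u\in V_s$ and $v\in V_t$ are joined independently with probability $p_{uv}=\kappa_{st}/n$. The affinity matrix is $D_{st}=\kappa_{st}n_t/n$, and we write $G\sim IHG(\vec n,D)$.

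Let $\lambda$ be the Perron eigenvalue of $D$, and put $L=\log_\lambda n$.

### 3.2 Model Assumptions

**Assumption 3.1.** The matrix $\kappa$ is irreducible.

**Assumption 3.2.** Each proportion $n_t/n$ converges to a positive limit.

**Assumption 3.3.** The limit of $\lambda$ is greater than $1$.

Aperiodicity is not required, so bipartite models are included. Positive constants $c,C$ may depend on the model and on other fixed parameters, and may change from line to line.

Let $P=(p_{uv})$, with the diagonal given by the same formula. The Perron vector of $D$ gives a function $h:[n]\to[1,C]$ with $Ph=\lambda h$. Hence

$$
(P^s\mathbf 1)(u)\le C\lambda^s\quad(s\ge0),\qquad(P^s)_{uv}\le C\lambda^s/n\quad(s\ge1).\tag{3}
$$

In particular, $\mathbb E|N_r(u)|\le C\lambda^r$.

We use three results of Bollobás, Janson, and Riordan (2007).

- **(F1)** (Theorems 3.1 and 3.6.) $|\mathcal C_{(1)}|/n$ converges in probability to some $\zeta>0$. If $\omega_n\to\infty$, the other components with at least $\omega_n$ nodes contain $o_{\mathbb P}(n)$ nodes in total.
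- **(F2)** (Theorem 3.9.) For every $\sigma>0$ there is $\delta>0$ such that, w.h.p., deleting any set of at most $\delta n$ nodes leaves a component with at least $(\zeta-\sigma)n$ nodes.
- **(F3)** (Theorem 3.16.) W.h.p., $\mathcal C_{(1)}$ has diameter at most $C\log n$.

## 4. Optimal Embedding Dimension in IHGs

Throughout this section, $G\sim IHG(\vec n,D)$ satisfies Assumptions 3.1–3.3.

### 4.1 Matching Upper and Lower Bounds

**Theorem 4.1 (Universal Embedding).** *For all large $n$ and all $\varepsilon\in[0,1)$, there is a normed space $X_{n,\varepsilon}$ with*

$$
\dim X_{n,\varepsilon}\le n^{(1-\varepsilon)/2}(\log n)^{52},
$$

*and a view-based embedding into it, both depending only on $n$ and $\varepsilon$. For every model satisfying Assumptions 3.1–3.3, w.h.p. this embedding satisfies (1) for all $u,v\in\mathcal C_{(1)}$.*

**Theorem 4.2 (Lower Bound for All Norms).** *Fix $\varepsilon\in[0,1)$ and $\varsigma>0$. W.h.p., every nonexpansive embedding of $\mathcal C_{(1)}$ into every normed space of dimension at most $n^{(1-\varepsilon)/2-\varsigma}$ satisfies (1) for at most $\varsigma n^2$ pairs.*

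**Proof Sketch.** To certify $\|x_u-x_v\|\ge a+b$, we use a functional with a peak of height $a$ at $u$ and a trough of depth $b$ at $v$. It is supported on two balls whose radii are half the target distance. It is therefore sparse, and Lemma 2.1 preserves it under compression.

A graph-independent norm creates a further difficulty. The functional must be 1-Lipschitz on every other graph $G'$, including graphs in which $u$ and $v$ are adjacent. We cap its value at $w$ by the radius up to which $G$ and $G'$ agree around $w$. A node at distance $j$ from $u$ then needs a view of radius about $a-j$. There are about $\lambda^j$ such nodes, and each view has about $\lambda^{a-j}$ edges. The total cost is thus still about $\lambda^a$.

For the lower bound, we average the embedding over the endpoints of paths of length $\ell$ from $u$. This average is within distance $\ell$ of $x_u$. In dimension $k$, its fluctuating part has relative size about $\sqrt k\,\lambda^{-\ell/2}$. Once $\lambda^\ell$ is polynomially larger than $k$, the averages nearly coincide. This leads to the following statement.

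**Proposition 4.3 (Confinement).** *Fix $\beta,\eta>0$. W.h.p., every nonexpansive embedding of $\mathcal C_{(1)}$ into every normed space of dimension at most $n^\beta$ maps all but $\eta n$ nodes into one ball of radius $(\beta+\eta)L$.*

*Proof.* See Section 6.7.

Typical graph distances are about $L$, so such an embedding retains at most about a $2\beta$ fraction of them. Complete proofs of the two theorems are in Sections 6.4 and 6.8.

**Remark 4.4.** For each fixed $\alpha\ge1$, the two theorems show that the least dimension of a normed space containing $\mathcal C_{(1)}$ with distortion $\alpha$ is w.h.p.

$$
n^{1/(2\alpha)+o(1)}.
$$

Choosing the norm after seeing the graph does not improve the exponent.

### 4.2 Average-Case Metric Distortions

**Theorem 4.5 (Optimal Average Fidelity).** *Fix $\beta\in(0,1/2]$, and let $U$ be the set of ordered pairs of distinct nodes in $\mathcal C_{(1)}$. Then*

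$$
\sup_x\ \frac1{|U|}\sum_{(u,v)\in U}\frac{\|x_u-x_v\|}{d(u,v)}\ \xrightarrow{\ \mathbb P\ }\ 2\beta,
$$

*where $x$ ranges over all nonexpansive embeddings into normed spaces of dimension at most $n^\beta$.*

*Proof.* See Section 6.8.

### 4.3 Supporting Lemmas on Neighborhoods and Paths

The upper bound needs growth estimates at every node, including nodes at the ends of long thin branches. We allow each node its own delay $\tau_u$.

**Lemma 4.6 (Uniform Growth).** *There is a constant $C_0>0$ such that, w.h.p., all degrees are at most $\log n$ and there are integers $0\le\tau_u\le C\log n$ with the following properties for all $u,v\in\mathcal C_{(1)}$:*

1. *$|N_{\tau_u+j}(u)|\le\lambda^j\log^6n$ for $0\le j\le2L/3$;*
2. *$d(u,v)\le\tau_u+\tau_v+L+C_0$;*
3. *$|I(u,v)|\le\log^{16}n$.*

*Proof.* See Section 6.3.

Let $A_e$ be the indicator of edge $e$. Define symmetric matrices

$$
W_s(u,v)=\sum_\gamma\prod_{e\in\gamma}A_e,\qquad\Delta_s(u,v)=\sum_\gamma\prod_{e\in\gamma}(A_e-p_e).
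$$

The sums run over self-avoiding paths of length $s$ from $u$ to $v$ in the complete graph. Both $W_0$ and $\Delta_0$ are the identity.

**Lemma 4.7 (Path Expansion).** *Let $1\le\ell=O(\log n)$ and fix $\theta>0$. Define $\Gamma$ by*

$$
W_\ell=\Delta_\ell+\sum_{s=0}^{\ell-1}\Delta_sPW_{\ell-1-s}-\Gamma.\tag{4}
$$

*Then w.h.p.*

$$
\|\Delta_\ell\|_{\mathrm{op}}\le n^\theta\lambda^{\ell/2},\qquad\|\Gamma\|_F\le n^{-1/3}\lambda^\ell,\qquad cn\lambda^s\le\mathbf 1^\top W_s\mathbf 1\le Cn\lambda^s\quad(0\le s\le\ell).
$$

*Proof.* See Section 6.5.

**Lemma 4.8 (Large Sets Spread).** *For every $\sigma>0$ there is a constant $r_0$ such that, w.h.p., every subset of $\mathcal C_{(1)}$ with at least $\sigma n$ nodes is within distance $r_0$ of all but $\sigma n$ nodes of $\mathcal C_{(1)}$.*

*Proof.* See Section 6.6.

## 5. Extension to Kernel Models and Regular Graphs

### 5.1 Continuous Type Spaces

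Let $\mu$ be a Borel probability measure on a separable metric space $\mathcal X$. Let $\kappa\in L^2(\mu\times\mu)$ be symmetric, nonnegative, and continuous almost everywhere. Assume it is irreducible: it does not vanish almost everywhere on $A\times A^c$ for any $A$ with $0<\mu(A)<1$.

The graph $G_\kappa$ has independent node positions $z_u\sim\mu$. Given these, its edges are independent with probabilities $\min\{\kappa(z_u,z_v)/n,1\}$. Here $\lambda$ is the norm of the integral operator $\mathcal T_\kappa$ on $L^2(\mu)$, and we assume $\lambda>1$.

Facts (F1) and (F2) hold in this model as well. We also use Theorem 3.14 of the same paper.

- **(F4)** For each $\eta>0$, all but $o_{\mathbb P}(n^2)$ connected pairs are at distance at most $(1+\eta)L$.

**Theorem 5.1 (Kernel Models).** *Fix $\varepsilon\in[0,1)$ and $\varsigma>0$. W.h.p., both of the following hold for $G_\kappa$.*

1. *Some nonexpansive embedding into a normed space of dimension at most $n^{(1-\varepsilon)/2+\varsigma}$ satisfies (1) for all but $\varsigma n^2$ connected pairs.*
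2. *Every nonexpansive embedding of $\mathcal C_{(1)}$ into a normed space of dimension at most $n^{(1-\varepsilon)/2-\varsigma}$ satisfies (1) for at most $\varsigma n^2$ pairs.*

*Proof.* See Section 6.9.

The norm in part 1 depends on the graph, because nodes of very high degree can make the loads in Theorem 2.2 too large.

### 5.2 Random Regular Graphs

**Theorem 5.2 (Regular Graphs).** *Fix an integer $\lambda\ge2$, and let $G$ be a uniformly random $(\lambda+1)$-regular graph on $[n]$, with $(\lambda+1)n$ even. The conclusions of Theorems 4.1, 4.2, and 4.5 hold for $G$, with the same spaces $X_{n,\varepsilon}$ and the same embedding rule.*

*Proof.* See Section 6.10.

## 6. Proofs

### 6.1 Proof of Lemma 2.1

The Garnaev–Gluskin theorem states that, for $k<N$, some $k\times N$ matrix $M$ satisfies

$$
\|z\|_2\le C\sqrt{\log(eN/k)/k}\ \|z\|_1\qquad(z\in\ker M),
$$

where $C$ is absolute. Take $k=\lceil4C^2S\eta^{-2}\log(eN)\rceil$. If this is at least $N$, use the identity matrix instead.

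For $z\in\ker M$ and $|B|\le S$, we have $\|z_B\|_1\le\sqrt S\|z\|_2\le\frac\eta2\|z\|_1$. Hence $\|z_B\|_1\le\eta\|z_{B^c}\|_1$. It follows that $z_{B^c}\mapsto-\langle\Psi,z\rangle$ is a well-defined functional of norm at most $\eta$ on a subspace of $\ell_1(B^c)$.

By Hahn–Banach, this functional is represented by a vector $\Psi'$ supported in $B^c$ with $\|\Psi'\|_\infty\le\eta$. Then $\Psi+\Psi'$ is orthogonal to $\ker M$, so it equals $M^\top\phi$ for some $\phi$. ∎

### 6.2 Proof of Theorem 2.2

We have $S=O(JKH^5\log n)$, $\eta^{-2}=16H^4$, and $\log|\Omega|=O(\log n)$. This gives the dimension bound.

Assume $u\ne v$. Loads are monotone in the radius, so after decreasing $a$ and $b$ we may assume $a+b\le d(u,v)$. We must show $\|x_u^G-x_v^G\|\ge a+b$. Write $I=I(u,v)$ and $\delta=1/H$.

**Step 1: A test function with slack.** Give an edge of $G$ length $1$ if both its ends lie in $I$, and length $1-\delta$ otherwise. Let $d_\delta$ be the resulting metric.

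A walk from $u$ to $v$ with $d(u,v)$ edges stays in $I$. Any walk with more edges has length at least $(1-\delta)(d(u,v)+1)\ge d(u,v)$. Thus $d_\delta(u,v)=d(u,v)$. Since $d_\delta\le d$, the triangle inequality then gives $d_\delta(u,w)=d(u,w)$ and $d_\delta(v,w)=d(v,w)$ for all $w\in I$.

Define

$$
g(w)=\big(a-d_\delta(u,w)\big)_+-\big(b-d_\delta(v,w)\big)_+ .
$$

For any $w,w'$, the triangle inequality gives

$$
\big(a-d_\delta(u,w)\big)+\big(b-d_\delta(v,w')\big)\le d_\delta(w,w').
$$

So the two terms of $g$ have disjoint supports, and $g$ is 1-Lipschitz for $d_\delta$. Moreover, $g(u)=a$, $g(v)=-b$, and $g$ is integer-valued on $I$.

**Step 2: The functional.** Put

$$
\Phi(w,r)=\operatorname{median}\{-(1-\delta)r,\ g(w),\ (1-\delta)r\},\qquad\psi(w,r)=\Phi(w,r)-\Phi(w,r-1).
$$

Then $|\psi(w,r)|\le1$, and $\psi(w,r)\ne0$ only if $(1-\delta)(r-1)<|g(w)|$.

If $\psi(w,r)>0$, this inequality and $d_\delta\ge(1-\delta)d$ give

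$$
r-1+d(u,w)<\frac a{1-\delta}\le a+1 .
$$

Hence $(w,r)$ appears in the sum $\Lambda(u,a+1)$. Likewise, if $\psi(w,r)<0$, it appears in $\Lambda(v,b+1)$. In both cases $1\le|\nu_r^G(w)|\le K$.

Let $\Psi\in\mathbb R^\Omega$ equal $\psi(w,r)$ on the support of $\mathbf e(w,r,\nu_r^G(w))$, for each $(w,r)$, and vanish elsewhere. The codeword of a view $\nu$ has length at most $2m|\nu|$. So $\Psi$ has at most $4Km$ nonzero entries.

Let $B$ consist of the support of $\Psi$ and all tuples rooted in $I$. Then $|B|\le S$. Let $\phi$ be the vector given by Lemma 2.1.

**Step 3: Its values on another graph.** Let $G'$ be any graph on $[n]$. Define the agreement radius

$$
\rho(w)=\max\{0\le r\le H:\nu_r^{G'}(w)=\nu_r^G(w)\}.
$$

The radius-$r$ views agree exactly when the two graphs have the same walks of length at most $r$ from $w$. So they agree at every radius up to $\rho(w)$.

If $ww'\in E(G')$ and $\rho(w)\ge1$, then $ww'\in E(G)$ and $\rho(w')\ge\rho(w)-1$. Consequently, every edge $ww'$ of $G'$ satisfies

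$$
|\rho(w)-\rho(w')|\le1,\qquad\text{and}\qquad\rho(w)=\rho(w')=0\ \text{ if }ww'\notin E(G).\tag{5}
$$

For $r\le\rho(w)$, the inner product $\langle\Psi,\mathbf e(w,r,\nu_r^{G'}(w))\rangle$ equals $\psi(w,r)$. For $r>\rho(w)$, the code property bounds its absolute value by $\eta|\psi(w,r)|$. Replacing $\Psi$ by $M^\top\phi$ changes each inner product by at most $\eta$. Write $f(w)=\Phi(w,\rho(w))$. Summing over $r$ gives

$$
\big|\langle\phi,x_w^{G'}\rangle-f(w)\big|\le2\eta H=\delta/2.\tag{6}
$$

Call $w$ *exact* if $w\in I$ and $f(w)=g(w)$. At an exact node the error in (6) is zero. Indeed, $M^\top\phi=\Psi$ on all tuples rooted at $w$, and $\psi(w,r)=0$ for $r>\rho(w)$.

**Step 4: The Lipschitz bound.** We claim that each edge $ww'$ of $G'$ satisfies one of the following:

- $|f(w)-f(w')|\le1-\delta$; or
- $|f(w)-f(w')|=1$, and both ends are exact.

If $ww'\notin E(G)$, both values are zero by (5). Otherwise, since the median is 1-Lipschitz in the maximum norm, (5) gives

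$$
|f(w)-f(w')|\le\max\{|g(w)-g(w')|,\ 1-\delta\}.
$$

The right side is $1-\delta$ unless both ends lie in $I$.

Suppose both ends lie in $I$. Then $f(w)$ and $f(w')$ are multiples of $\delta$, so we only need to consider a difference of exactly $1$. The integers $g(w)$ and $g(w')$ differ by at most $1$. By symmetry, we may therefore assume that both are nonnegative and that $f(w)=f(w')+1$.

If $f(w')=(1-\delta)\rho(w')$, then (5) gives $f(w)-f(w')\le1-\delta$, a contradiction. So $f(w')=g(w')$. It follows that $f(w)=g(w')+1\ge g(w)\ge f(w)$. Both ends are exact, which proves the claim.

Together with (6), the claim gives $|\langle\phi,x_w^{G'}-x_{w'}^{G'}\rangle|\le1$ for every edge of every $G'$.

For $G'=G$ we have $\rho\equiv H$, and $(1-\delta)H=H-1\ge\max\{a,b\}$. Thus $u$ and $v$ are exact. By (2),

$$
\|x_u^G-x_v^G\|\ge\langle\phi,x_u^G-x_v^G\rangle=a+b.\qquad∎
$$

### 6.3 Proof of Lemma 4.6

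Each degree is dominated by $\mathrm{Bin}(n,C/n)$, so w.h.p. all degrees are at most $\log n$.

**Part 1.** Fix $u$ and let $Y_r=\sum_{w\in\partial N_r(u)}h(w)$. Reveal all pairs with an end in $N_{r-1}(u)$. Each $z\notin N_r(u)$ then joins $\partial N_{r+1}(u)$ independently, with probability

$$
1-\prod_{w\in\partial N_r(u)}(1-p_{wz}).
$$

Suppose $|N_r(u)|\le n^{3/4}$. Since $Ph=\lambda h$, the conditional mean of $Y_{r+1}$ is $(1+O(n^{-1/4}))\lambda Y_r$. By Chernoff bounds, each of the following statements fails with conditional probability at most $e^{-c\log^2n}$.

- **(G1)** If $Y_r\ge\log^4n$, then $|Y_{r+1}-\lambda Y_r|\le\lambda Y_r/\log n$.
- **(G2)** If $\kappa_{st}>0$ and $|\partial N_r(u)\cap V_s|\ge\log^2n$, then $|\partial N_{r+1}(u)\cap V_t|\ge c|\partial N_r(u)\cap V_s|$.

So w.h.p. they hold for all $u,r$ with $|N_r(u)|\le n^{3/4}$.

For $u\in\mathcal C_{(1)}$, let $\tau_u$ be the first $r$ with $Y_r\ge\log^4n$. By (F1) and (F3), it exists and is at most $C\log n$. The degree bound gives $|N_{\tau_u}(u)|\le C\log^5n$.

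Over $O(\log n)$ steps, the relative errors in (G1) multiply to a factor between two positive constants. By induction, for $0\le j\le2L/3$,

$$
Y_{\tau_u+j}\ge c\lambda^j\log^4n,\qquad|N_{\tau_u+j}(u)|\le C\lambda^j\log^5n\le n^{3/4}.
$$

This proves part 1.

**Part 2.** At radius $\tau_u+\lceil L/2\rceil$, the sphere about $u$ has at least $c\sqrt n\log^4n$ nodes of some type. By (G2) and irreducibility, any prescribed type has at least $\sqrt n\log^2n$ nodes in a sphere at most $T$ steps further out.

Fix types $s,t$ with $\kappa_{st}>0$. For fixed $u,v,r,r'$, reveal all pairs with an end in $N_{r-1}(u)\cup N_{r'-1}(v)$. Suppose that $N_r(u)$ and $N_{r'}(v)$ are disjoint, and that $\partial N_r(u)\cap V_s$ and $\partial N_{r'}(v)\cap V_t$ each have at least $\sqrt n\log^2n$ nodes. The pairs between these two sets are unrevealed. The probability that none is an edge is at most $e^{-c\log^4n}$.

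A union bound shows that, w.h.p., $d(u,v)\le r+r'+1$ whenever both sets are this large. The radii found above now give part 2.

**Part 3.** Put $K_0=\lceil\sqrt n\log^7n\rceil$, and fix $u,v,a,b$. Explore $N_a(u)$ and then $N_b(v)$ by breadth-first search. This reveals, one at a time, the pairs with an end in $N_{a-1}(u)\cup N_{b-1}(v)$. Regard $u$ and $v$ as discovered from the start, and stop if more than $K_0$ nodes are discovered.

Call an edge *surplus* if both ends were already discovered when it was revealed. The other revealed edges form a forest. The number of surplus edges is dominated by $\mathrm{Bin}(K_0^2,C/n)$. W.h.p. it is at most $C\log^{14}n$, simultaneously for all $u,v$ and all $a,b\le n$.

Now take $a=\tau_u+j$ and $b=\tau_v+j$, where $j=\lceil L/2+C_0\rceil$. By part 1, the exploration is not stopped. By part 2, $a+b\ge d(u,v)$, so it reveals every edge of every shortest $u$–$v$ path. The union of these paths therefore has cycle rank at most $C\log^{14}n$.

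Add the shortest paths one at a time. After the first, each path that contains a new node increases the cycle rank. Hence $C\log^{14}n$ paths cover $I(u,v)$, and (F3) gives $|I(u,v)|\le C\log^{15}n$. ∎

### 6.4 Proof of Theorem 4.1

Let $X_{n,\varepsilon}=X(n,H,J,K)$, where

$$
H=\lceil\log^2n\rceil,\qquad J=\lceil\log^{16}n\rceil,\qquad K=\lceil n^{(1-\varepsilon)/2}\log^{15}n\rceil.
$$

Its dimension is $O(n^{(1-\varepsilon)/2}\log^{51}n)$, with an absolute constant.

Work on the event of Lemma 4.6, and let $u,v\in\mathcal C_{(1)}$. Then $d(u,v)<H$ and $|I(u,v)|\le J$. Put

$$
j=\lceil(1-\varepsilon)L/2+C_0\rceil,\qquad a=\tau_u+j,\qquad b=\tau_v+j.
$$

Part 2 of the lemma gives $a+b\ge(1-\varepsilon)d(u,v)$.

It remains to bound $\Lambda(u,a+1)$. We use $|\nu_r^G(w)|\le|N_r(w)|\log n$ and part 1 of the lemma.

- If $r\le j+1$, then $N_{a+1-r}(u)$ has at most $\lambda^{j+1-r}\log^6n$ nodes $w$. Each has $|N_r(w)|\le\lambda^r\log^6n$.
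- If $r>j+1$, then $N_{a+1-r}(u)$ has at most $\log^6n$ nodes $w$. Each has $|N_r(w)|\le|N_{a+1}(u)|\le\lambda^{j+1}\log^6n$.

So each of the $O(\log n)$ values of $r$ contributes at most $\lambda^{j+1}\log^{13}n$. Therefore

$$
\Lambda(u,a+1)\le Cn^{(1-\varepsilon)/2}\log^{14}n\le K.
$$

The same bound holds for $\Lambda(v,b+1)$. Theorem 2.2 and nonexpansiveness give (1). ∎

### 6.5 Proof of Lemma 4.7

**Step 1: A counting bound.** Fix $q$. Consider $q$-tuples of self-avoiding paths, each of length at most $\ell$, whose union is connected and has at most $e_0$ edges. We claim that

$$
\sum_{(\gamma_1,\dots,\gamma_q)}\ \prod_{e\in\gamma_1\cup\dots\cup\gamma_q}p_e\ \le\ n\lambda^{e_0}(\log n)^C.\tag{7}
$$

Let $\chi$ be the cycle rank of the union. Mark the endpoints of the paths and all nodes of degree at least $3$. The union has at most $2q$ leaves, so at most $4q+2\chi$ nodes are marked. They cut the union into at most $4q+3\chi$ segments, and each path is a union of segments.

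Up to renaming nodes, the tuple is determined by the number of marked nodes, the ends and length of each segment, and the starting node and set of segments of each path. Hence there are at most $(\log n)^{C(\chi+1)}$ shapes of cycle rank $\chi$.

For a fixed shape, choose a rooted spanning tree of the multigraph of segments, and sum over the names of the nodes using (3). Each of the $\chi$ segments outside the tree contributes at most $C\lambda^s/n$, where $s$ is its length. Each tree segment contributes at most $C\lambda^s$, and the root contributes $n$. The total is at most $C^{\chi+1}n^{1-\chi}\lambda^{e_0}$. Summing over shapes and over $\chi\ge0$ proves (7).

We will also use

$$
\big|\mathbb E[(A_e-p_e)^iA_e^{\,j}]\big|\le p_e\qquad(i+j\ge1).\tag{8}
$$

**Step 2: The centered matrix.** Expand $\mathbb E\operatorname{tr}\Delta_\ell^{2q}$ over closed chains of $2q$ paths. A term vanishes unless every edge occurs at least twice, in which case the union has at most $q\ell$ edges. By (7) and (8),

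$$
\mathbb E\|\Delta_\ell\|_{\mathrm{op}}^{2q}\le n\lambda^{q\ell}(\log n)^C.
$$

Markov's inequality with $q\ge1/\theta$ gives the first bound.

**Step 3: The remainder.** Along a path with edges $1,\dots,\ell$,

$$
\prod_iA_i=\prod_i(A_i-p_i)+\sum_{s=0}^{\ell-1}\Big(\prod_{i\le s}(A_i-p_i)\Big)\,p_{s+1}\prod_{i>s+1}A_i .
$$

Sum this identity over self-avoiding paths and compare with (4). We obtain $\Gamma=\sum_s\Gamma_s$, where $\Gamma_s$ collects those terms of $\Delta_sPW_{\ell-1-s}$ whose two paths share a node.

Each term of $\|\Gamma_s\|_F^2$ involves two entries of $P$ and four paths. The union of these paths is connected and has at most $2\ell$ edges. So

$$
\mathbb E\|\Gamma_s\|_F^2\le(C/n)^2\,n\lambda^{2\ell}(\log n)^C.
$$

Summing over $s$ and applying Markov's inequality gives the second bound.

**Step 4: Path counts.** Let $Z_s=\mathbf 1^\top W_s\mathbf 1$. By (3), $\mathbb EZ_s\le Cn\lambda^s$. Removing at most $\ell+1$ nodes from the sum $\sum_vp_{uv}h(v)$ leaves at least $(1-C\ell/n)\lambda h(u)$. Iterating this gives $\mathbb EZ_s\ge cn\lambda^s$.

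Only pairs of paths that share an edge contribute to the variance. By (7), $\operatorname{Var}Z_s\le n\lambda^{2s}(\log n)^C$. Chebyshev's inequality and a union bound over $s\le\ell$ complete the proof. ∎

### 6.6 Proof of Lemma 4.8

We may assume $\sigma<\zeta$. Take $\delta$ from (F2) applied with $\sigma/3$, and put $r_0=\lceil1/\delta\rceil$.

Let $U\subset\mathcal C_{(1)}$ have at least $\sigma n$ nodes. For some $1\le j\le r_0$, at most $\delta n$ nodes lie at distance exactly $j$ from $U$. Delete them. A component $\mathcal C'$ with at least $(\zeta-\sigma/3)n$ nodes remains.

By (F1), w.h.p. $\mathcal C'$ lies in $\mathcal C_{(1)}$ and misses at most $2\sigma n/3$ of its nodes. So $\mathcal C'$ meets $U$. Since it is connected and avoids the deleted layer, it lies within distance $j$ of $U$. ∎

### 6.7 Proof of Proposition 4.3

Let $\ell=\lceil(\beta+\eta/2)L\rceil$, and work on the event of Lemma 4.7 with $\theta=\eta/8$. All estimates below are uniform over normed spaces and embeddings.

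**Step 1: Averaging vector-valued functions.** Let $F$ map $[n]$ into the unit ball of a normed space of dimension $k\le n^\beta$. John's theorem (1948) provides a Euclidean norm with $|y|\le\|y\|\le\sqrt k\,|y|$. Applying $\Delta_\ell$ coordinatewise gives

$$
\frac1n\sum_u\|\Delta_\ell F(u)\|\le\sqrt k\,\|\Delta_\ell\|_{\mathrm{op}}\le n^{-\eta/8}\lambda^\ell.
$$

Also,

$$
\frac1n\sum_u\|\Gamma F(u)\|\le\frac1n\sum_{u,v}|\Gamma(u,v)|\le\|\Gamma\|_F\le n^{-1/3}\lambda^\ell .
$$

The function $PW_{\ell-1-s}F$ is constant on each type $V_t$. Write its value there as $\lambda^{\ell-s}z_{s,t}$. The path-count bound gives $\|z_{s,t}\|\le C$. Define scalar functions

$$
\xi_{s,t}=\lambda^{-s}\Delta_s\mathbf 1_{V_t},
$$

which do not depend on $F$. Then (4) yields

$$
\frac1n\sum_u\Big\|\lambda^{-\ell}W_\ell F(u)-\sum_{s<\ell}\sum_t\xi_{s,t}(u)z_{s,t}\Big\|=o(1).\tag{9}
$$

**Step 2: The coefficients lie in a compact set.** Distinct self-avoiding paths from $u$ have distinct edge sets, so their centered products are orthogonal. By (3), $\mathbb E\,\xi_{s,t}(u)^2\le C\lambda^{-s}$. Minkowski's inequality then shows that

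$$
\Xi(u)=\sum_{s<\ell}\sum_t\lambda^{s/4}|\xi_{s,t}(u)|
$$

satisfies $\mathbb E\,\Xi(u)^2\le C$.

Fix $\gamma>0$. With probability at least $1-\gamma$,

$$
\frac1n\sum_u\Xi(u)^2\le C/\gamma.\tag{10}
$$

Assume (10). From now on, constants may depend on $\gamma$.

Let $\omega=\lambda^{-\ell}W_\ell\mathbf 1$. By Lemma 4.7, its average is at least some constant $2c_1>0$. Put $U_1=\{u:\omega(u)\ge c_1\}$. Applying (9) to the constant function $1$ gives

$$
c_1\le\frac1n\sum_{u\in U_1}\omega(u)\le\frac Cn\sum_{u\in U_1}\Xi(u)+o(1).
$$

By Cauchy–Schwarz and (10), $|U_1|\ge cn$. By (10) again, for a large constant $C_2$, the set $U_2=\{u\in U_1:\Xi(u)\le C_2\}$ has at least $|U_1|/2$ nodes.

Fix $\lambda_0$ strictly between $1$ and the limit of $\lambda$. For $u\in U_2$, the vector $\xi(u)=(\xi_{s,t}(u))_{s,t}$, padded with zeros, lies in

$$
\Big\{\xi:\sum_{s\ge0}\sum_t\lambda_0^{s/4}|\xi_{s,t}|\le C_2\Big\}.
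$$

This set is compact in $\ell_1$ and does not depend on $n$. Hence, for any fixed $\eta'>0$, there is a set $U_3\subset U_2$ of size at least $c_3n$ on which $\|\xi(u)-\xi(u')\|_1\le\eta'$. Here $c_3>0$ depends on $\eta'$.

**Step 3: A large set is confined.** Let $x$ be a nonexpansive embedding of $\mathcal C_{(1)}$ in dimension at most $n^\beta$. By (F3), after a translation, $\|x_u\|\le R$ for all $u\in\mathcal C_{(1)}$, where $R=C\log n$. Put $F(u)=x_u/R$ on $\mathcal C_{(1)}$ and $F(u)=0$ elsewhere.

Every node of $U_3$ starts a path of length $\ell$. By (F1), all but $o(n)$ of them lie in $\mathcal C_{(1)}$. By Markov's inequality, the errors in (9), for both $F$ and $1$, are at most $\eta'$ at all but $o(n)$ nodes. Remove these exceptional nodes from $U_3$ to obtain a set $U_4$ with at least $c_3n/2$ nodes.

For $u\in U_4$, define

$$
y_u=R\,\frac{W_\ell F(u)}{W_\ell\mathbf 1(u)}.
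$$

This is a convex combination of images of nodes in $N_\ell(u)$. So $\|y_u\|\le R$ and $\|x_u-y_u\|\le\ell$.

On $U_4$, both $\lambda^{-\ell}W_\ell F$ and $\omega$ vary by at most $C\eta'$, and $\omega\ge c_1$. Therefore $\|y_u-y_{u'}\|\le C\eta'R$ for all $u,u'\in U_4$, with $C$ independent of $\eta'$. Choose $\eta'$ so that this is at most $\eta L/4$. Then $x$ maps $U_4$ into a ball of radius $\ell+\eta L/4$.

**Step 4: Almost all nodes are confined.** Apply Lemma 4.8 with $\sigma=\min\{c_3/2,\eta\}$. All but $\eta n$ nodes of $\mathcal C_{(1)}$ are mapped into a ball of radius

$$
\ell+\eta L/4+r_0\le(\beta+\eta)L.
$$

This holds for all embeddings at once with probability at least $1-\gamma-o(1)$. Since $\gamma$ is arbitrary, it holds w.h.p. ∎

### 6.8 Proofs of Theorems 4.2 and 4.5

Fix $\beta>0$ and $\eta\in(0,1)$. Since $\mathbb E|N_r(u)|\le C\lambda^r$, only $o_{\mathbb P}(n^2)$ pairs are at distance at most $(1-\eta)L$. Combine this with Proposition 4.3. W.h.p., every nonexpansive embedding of dimension at most $n^\beta$ satisfies

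$$
\frac{\|x_u-x_v\|}{d(u,v)}\le\frac{2(\beta+\eta)}{1-\eta}\tag{11}
$$

for all but $3\eta n^2$ pairs in $\mathcal C_{(1)}$.

For Theorem 4.2, we may decrease $\varsigma$ so that $\beta=(1-\varepsilon)/2-\varsigma$ is positive. Choose $\eta<\varsigma/3$ so that the right side of (11) is less than $1-\varepsilon$. Then at most $\varsigma n^2$ pairs satisfy (1).

For Theorem 4.5, every ratio is at most $1$, and w.h.p. $|U|\ge\zeta^2n^2/2$. Letting $\eta\to0$ in (11) gives the upper bound $2\beta$. Theorem 4.1, applied with any fixed positive $1-\varepsilon<2\beta$, gives the matching lower bound. ∎

### 6.9 Proof of Theorem 5.1

Counting self-avoiding paths gives

$$
\mathbb E|N_r(u)|\le\sum_{s\le r}\langle1,\mathcal T_\kappa^s1\rangle\le C\lambda^r.\tag{12}
$$

**Part 1.** Put

$$
r=\big\lceil\big((1-\varepsilon)/2+\varsigma/4\big)L\big\rceil,\qquad K=\lceil n^{(1-\varepsilon)/2+\varsigma/2}\rceil.
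$$

Take $M$ from Lemma 2.1 with $N=n$, $S=2K$, and $\eta=1/(2r)$. Let $x_w$ be the $w$-th column of $M$. Use the norm generated by the differences $x_w-x_{w'}$ over edges of $G_\kappa$. This embedding is nonexpansive and has dimension $O(K\log^3n)$.

By (12) and (F4), all but $o_{\mathbb P}(n^2)$ connected pairs satisfy

$$
|N_r(u)|\le K,\qquad|N_r(v)|\le K,\qquad(1-\varepsilon)d(u,v)\le2r.
$$

For such a pair, choose integers $0\le a,b\le r$ with $a+b=\min\{d(u,v),2r\}$. As in Section 6.2, the function

$$
g=(a-d(u,\cdot))_+-(b-d(v,\cdot))_+
$$

is 1-Lipschitz.

Apply Lemma 2.1 to $g/r$ with $B=N_r(u)\cup N_r(v)$. We obtain a linear functional whose value at $x_w$ equals $g(w)$ for $w\in B$, and lies in $[-1/2,1/2]$ for $w\notin B$.

If an edge has an end outside $B$, then $g$ vanishes at both its ends. So the functional changes by at most $1$ along every edge. By (2), $\|x_u-x_v\|\ge a+b\ge(1-\varepsilon)d(u,v)$.

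**Part 2.** By (12) and Section 6.8, it suffices to prove Proposition 4.3 for $G_\kappa$. We use the standard approximation from below by step kernels.

Partition $\mathcal X$ according to the first $i$ sets of a countable base. Let $\kappa_i^-$ be the infimum of $\kappa$ on each product of cells. Then $\kappa_i^-\le\kappa$, and $\kappa_i^-\to\kappa$ at every point of continuity. Dominated convergence gives convergence in $L^2$, so $\|\mathcal T_{\kappa_i^-}\|\to\lambda$.

Fix a large $i$. Discard the null cells, and keep an irreducible block of $\kappa_i^-$ that carries its largest eigenvalue. Condition on the node positions, whose cell frequencies converge almost surely. After lowering edge probabilities slightly, we can couple $G_\kappa$ to contain an IHG $G^-$ on $\Theta(n)$ nodes that satisfies Assumptions 3.1–3.3. Its limiting Perron eigenvalue can be made arbitrarily close to $\lambda$.

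By (F1), the giant component of $G^-$ lies in that of $G_\kappa$ w.h.p. A nonexpansive embedding remains nonexpansive on this subgraph. Apply Proposition 4.3 to $G^-$, with an exponent slightly above $\beta$ and a small error parameter. It shows that every nonexpansive embedding of dimension at most $n^\beta$ maps at least $cn$ nodes of $\mathcal C_{(1)}$ into a ball of radius $(\beta+\eta/2)L$.

Lemma 4.8 uses only (F1) and (F2), so it holds for $G_\kappa$. It confines all but $\eta n$ nodes of $\mathcal C_{(1)}$ to a ball of radius $(\beta+\eta)L$, as required. ∎

### 6.10 Proof of Theorem 5.2

We use two known results. W.h.p., $G$ is connected and its diameter $R$ is at most $L+\log_\lambda\log n+O(1)$ (Bollobás and Fernandez de la Vega, 1982). W.h.p., every adjacency eigenvalue other than the largest has absolute value at most $2\sqrt\lambda+o(1)$ (Friedman, 2008).

**Upper bound.** Take $a=b=\lceil(1-\varepsilon)R/2\rceil$. Balls and views of radius $r$ have size $O(\lambda^r)$. Hence $\Lambda(u,a+1)=O(\lambda^a\log n)\le K$ for every $u$, with $K$ as in Section 6.4.

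To bound $|I(u,v)|$, run the exploration of Section 6.3, part 3, in the configuration model. It makes $O(K_0)$ pairings, and each lands on a discovered node with conditional probability $O(K_0/n)$. So the same bound $C\log^{14}n$ on surplus edges holds w.h.p. It remains valid after conditioning on simplicity, which has probability bounded away from zero.

Two balls of radius $\lceil R/2\rceil$ contain fewer than $K_0$ nodes in total. As before, this gives $|I(u,v)|\le J$ for all pairs. Theorem 2.2 now applies.

**Lower bound.** Let $A_s$ count non-backtracking walks of length $s$. Then $A_1=A$, $A_2=A^2-(\lambda+1)\mathrm{Id}$, and

$$
A_{s+1}=AA_s-\lambda A_{s-1}\qquad(s\ge2).
$$

At each nontrivial eigenvalue of $A$, the characteristic roots of this recurrence have modulus at most $\sqrt\lambda+o(1)$. Put $\ell=\lceil(\beta+\eta/2)L\rceil$. The stochastic matrix $\Pi=A_\ell/((\lambda+1)\lambda^{\ell-1})$ therefore satisfies

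$$
\|\Pi-n^{-1}\mathbf 1\mathbf 1^\top\|_{\mathrm{op}}\le n^{o(1)}\lambda^{-\ell/2}.
$$

Let $x$ be a nonexpansive embedding of dimension at most $n^\beta$, with mean $\bar x$. John's theorem gives

$$
\frac1n\sum_u\|(\Pi x)_u-\bar x\|\le R\,n^{\beta/2+o(1)}\lambda^{-\ell/2}=o(1).
$$

Since $\|x_u-(\Pi x)_u\|\le\ell$, all but $o(n)$ nodes are mapped within distance $\ell+1$ of $\bar x$. This proves Proposition 4.3 for $G$, and Section 6.8 applies unchanged. ∎

## 7. Conclusion

The dimension needed to represent a sparse random graph with distortion $\alpha$ is $n^{1/(2\alpha)+o(1)}$. This is the size of a ball whose radius is half the distance to be retained. For finite-type IHGs and random regular graphs, one norm and one local rule attain it for all pairs, down to exact isometry. No choice of embedding or norm, learned or designed, has a smaller exponent.

Three questions remain open. We have not optimized the logarithmic factors. We do not know whether the universal norm can be chosen so that it is efficiently computable on all vectors. Finally, our upper bound for kernel models uses a norm adapted to the graph, and we do not know whether a fixed norm attains the same exponent for every $L^2$ kernel.
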